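# A Dimension-Free Bandwidth Bound on the Transmission Rate of Perturbed LTI Systems with Relative Event-Triggering Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum inter-execution time of an event-triggered loop can overstate its network load by an arbitrary factor. We bound this load for LTI plants with sample-and-hold state feedback, disturbances bounded by a multiple of the sampled state, and quadratic triggering mechanisms with relative thresholds in $(0,1)$. Let $R>0$ be the largest modulus of a closed-loop pole when the sampling error and the disturbance are replaced by constant gains of admissible size. Let $L$ be the sum of the norms of the loop matrices. We prove that the long-run transmission rate is at most a constant times $R(1+\log(L/R))$. The constant depends on the thresholds only, not on the dimension, and the logarithm cannot be removed. A rate of order $R$ is attained for matched disturbances that dominate the sampling error, and for small thresholds under a nonresonance condition. The bound yields a one-clock timed safety automaton whose size is linear in the dimension, up to logarithmic factors. For the $\mathcal L_2$-based mechanism, it gives a rate bound in terms of the nominal closed-loop poles.

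## I. Introduction

In networked control systems, several feedback loops share a channel of limited capacity. Event-triggered control (ETC) saves capacity by transmitting only when a *triggering mechanism* (TM) fires [2], [3]. The resulting traffic is aperiodic, so the network designer must find out how much capacity each loop needs. The usual answer is the reciprocal of the *minimum inter-execution time* (MIET), which treats the worst instant as if it lasted forever.

Kolarijani, Mazo and Keviczky [1], building on [4], addressed this problem for perturbed LTI systems with the $\mathcal L_2$-based TM of [3]. They partition the state space into cones and construct a timed safety automaton (TSA), whose size is exponential in the dimension. Later work treats periodic ETC [5], nonlinear plants [6], and exact transition relations [7]. The smallest average inter-sample time of unperturbed periodic ETC can be bounded by refining abstractions [8], although the traffic may be chaotic [9]. Analytic descriptions exist for unperturbed planar loops with small thresholds [10], and a lower bound on the rate needed for a given $\ell_2$ gain is proved in [11]. To our knowledge, no earlier result identifies the quantity that governs the worst-case rate of a given perturbed loop in arbitrary dimension.

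In this study, we bound that rate by a *bandwidth* $R$, the speed of the fastest closed-loop pole under constant perturbations. The standard MIET estimate gives a rate of order $L$, the size of the loop matrices. For fixed thresholds, we prove that no admissible disturbance can sustain a rate above the order $R(1+\log(L/R))$. We also give conditions under which the order $R$ is attained. In this sense, event-triggered traffic obeys a Nyquist-type law.

The main tool is a weak-type estimate for the logarithmic derivative of a perturbed trajectory. Estimates of this kind are known for exponential polynomials [12], and related oscillation bounds follow from Rolle-type inequalities [13]. Those arguments use analyticity or repeated differentiation, which a measurable disturbance destroys. Our proof borrows two classical ideas: Kolmogorov's treatment of conjugate functions [14], in its complex-analytic form, and the similarity principle [15]. We apply them to an elliptic inequality that holds only where the gradient is large, a situation studied by other methods in [16].

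## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the induced norm, and $\rho(\cdot)$ for the spectral radius. Unless stated otherwise, $C$ and $c$ are positive *absolute* constants, which may change from line to line. We use two known results.

**Lemma 1** ([17]). *If $A$ is $n\times n$, $\|A\|\le L$, $0<R\le L$ and $\rho(A)\le R$, then for $\zeta\in\mathbb C$,*
$$\|e^{\zeta A}\|\le e^{R|\zeta|}\sum_{j<n}\frac{(2L|\zeta|)^j}{j!}\le (2L/R)^n e^{2R|\zeta|}.$$

A function is *semiconvex* if it becomes convex after adding a quadratic. This holds for a continuous function that is touched from below, at every point, by $C^2$ functions with uniformly bounded Hessians.

**Lemma 2** (Alexandrov [18]). *A semiconvex function is twice differentiable almost everywhere (a.e.). The Hessians of its mollifications are uniformly bounded below and converge a.e. to its pointwise Hessian. The gradient of a first partial derivative vanishes a.e. on the zero set of that derivative.*

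### A. ETC System

Let $t_0=0$, $x_k=\xi(t_k)$ and $x_0\ne0$. On $[t_k,t_{k+1})$, consider
$$\dot\xi=A\xi-BKx_k+E\omega,\qquad |\omega(t)|^2\le w^2\,x_k^TMx_k,\tag{1}$$
where $\xi(t)\in\mathbb R^n$, $w\ge0$, and $\omega$ is measurable. With $\epsilon=x_k-\xi$, the TM is
$$t_{k+1}=\inf\{t>t_k\mid \epsilon^TM\epsilon\ge x_k^TNx_k\},\tag{2}$$
where
$$M\succ0,\qquad \sigma_1^2M\preceq N\preceq\sigma_2^2M,\qquad 0<\sigma_1\le\sigma_2<1 .$$
The value $t_{k+1}=\infty$ is allowed. Section III-D shows that the setting of [1] is included.

We use coordinates in which $M=I$. Then
$$|\epsilon(t)|\le\sigma_2|x_k|,\qquad |\xi(t)|\ge(1-\sigma_2)|x_k|,\qquad |x_{k+1}-x_k|\ge\sigma_1|x_k|.\tag{3}$$
Define
$$A_c=A-BK,\quad G_1=\sigma_2BK,\quad G_2=wE,\quad L=\|A_c\|+\|G_1\|+\|G_2\|.$$
Thus $\dot\xi=A_c\xi+d$ with $d=-BK\epsilon+E\omega$. Since $|\dot\xi|\le2L|x_k|$, every inter-sample time is at least $\sigma_1/(2L)$.

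### B. Timed Safety Automaton

A TSA [19] has finitely many locations and clocks. Its edges carry clock guards, actions and clock resets. Its locations carry upper bounds on the clocks, called invariants.

### C. Problem Statement

Let $\#(I)$ be the number of sampling instants in an interval $I$. The worst-case rate is
$$\varrho^*=\sup_{x_0,\omega}\ \limsup_{T\to\infty}\frac{\#([0,T])}{T}.$$

**Problem 1.** Estimate $\varrho^*$, and construct a TSA that accepts all sampling sequences of (1)–(2), without partitioning the state space.

## III. Traffic of Event-Triggered LTI Systems

### A. Bandwidth

**Definition 1.** The *bandwidth* of (1)–(2) is
$$R=\max\{\rho(A_c+G_1\Delta_1+G_2\Delta_2)\mid \Delta_i\text{ real},\ \|\Delta_i\|\le1\}.$$

This is the radius of a spectral value set [20], and $R\le L$. We assume $R>0$, which holds whenever $A_c$ is Hurwitz. Put
$$\Theta=1+\log\frac LR,\qquad \Theta_1=\Theta+\log\frac1{1-\sigma_2}.$$

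**Lemma 3.**

*(i) For real $G$, let $\rho_G=\max\{\rho(A_c+G\Delta)\mid\Delta\text{ real},\|\Delta\|\le1\}$. Then $\|A_c^jG\|\le(3\rho_G)^{j+1}$ for all $j\ge0$.*

*(ii) If $\rho(A_c)\le r$ and $\|A_c^jG_i\|\le r^{j+1}$ for $i=1,2$ and all $j\ge0$, then $R\le3r$.*

*Proof.* (i) For real unit vectors $u,v$, let $g(s)=u^T(sI-A_c)^{-1}Gv$. For $\theta\in[-1,1]$,
$$\det(sI-A_c-\theta Gvu^T)=\det(sI-A_c)(1-\theta g(s)).$$
Hence, for $r>\rho_G$, the function $g(r/z)$ is holomorphic in the unit disc, vanishes at $0$, and omits the real numbers of modulus at least one. The map $2z/(1+z^2)$ takes the disc conformally onto the complement of those numbers. Schwarz's lemma gives $|g(r/z)|\le2|z|/(1-|z|^2)$, so $|g|\le1$ on $|s|=3r$. Now apply Cauchy's estimate to $g(s)=\sum_j u^TA_c^jGv\,s^{-j-1}$.

(ii) For $|s|>3r$, the same series gives $\|(sI-A_c)^{-1}G_i\|<1/2$. Thus $s$ is not an eigenvalue of a matrix in Definition 1. ∎

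In particular, on $[t_k,t_{k+1})$,
$$|e^{\zeta A_c}d(t)|\le6R\,e^{3R|\zeta|}|x_k|\qquad(\zeta\in\mathbb C).\tag{4}$$

**Remark 1.** Let $\hat R$ be the infimum of the $r>\rho(A_c)$ such that $\|(sI-A_c)^{-1}[G_1\ G_2]\|<1/\sqrt2$ on $|s|=r$. The proof above and the maximum principle give $R\le\hat R\le9R$. Each $r$ is tested by one bounded-real LMI, so bisection finds $R$ within a constant factor.

### B. Upper Bound

The following theorem says that a perturbed linear trajectory is rarely fast.

**Theorem 1** (Weak-Type Estimate). *There are absolute constants $c_0,C>0$ with the following property. Let $A$ be a real matrix, let $\xi:\mathbb R\to\mathbb R^n\setminus\{0\}$ be locally Lipschitz, and put $d=\dot\xi-A\xi$. Suppose that $D\ge1$ and a bounded measurable $\nu\ge0$ satisfy*
$$\|e^{\zeta A}\|\le e^{D+|\zeta|},\qquad |e^{\zeta A}d(t)|\le\nu(t)e^{|\zeta|}|\xi(t)|\tag{5}$$
*for all $\zeta\in\mathbb C$ and a.e. $t$, and that*
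$$\sup_t\int_{t-1}^{t+1}\nu(s)\log\frac e{|t-s|}\,ds\le c_0.\tag{6}$$
*For $0<h\le1$, let $\mathcal F_h=\{t\mid\max_{|\zeta|\le h}|e^{\zeta A}\xi(t)|\ge2|\xi(t)|\}$. Then, for every bounded interval $I$,*
$$|I\cap\mathcal F_h|\le Ch\left(|I|+D\log^{10}(e/h)\right).$$

*Proof.* See Appendix. ∎

**Theorem 2** (Traffic Bound). *Let $R_*=R\min\{(1-\sigma_2)^{-1},\Theta_1^3\}$. Every trajectory of (1)–(2) satisfies, on every bounded interval $I$,*
$$\#(I)\le\frac C{\sigma_1}\left(R_*\Theta\,|I|+n\Theta^{12}\right).\tag{7}$$
*In particular, $\varrho^*\le CR_*\Theta/\sigma_1$. Moreover, for every $\tau>0$, the upper long-run fraction of time covered by inter-sample intervals of length at most $\tau$ is at most*
$$\frac{CR\,\tau}{\sigma_1(1-\sigma_2)}.\tag{8}$$

*Proof.* See Appendix. ∎

The bound (8) involves neither $n$ nor $L$. For fixed thresholds, each octave $[\tau/2,\tau]$ of inter-sample times contributes at most $O(R)$ transmissions per unit time. The logarithm in the rate counts the octaves between $1/L$ and $1/R$.

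### C. Lower Bound

**Theorem 3.**

*(i) If $BK=E\Lambda$ with $\sigma_2\|\Lambda\|\le w/2$, then $\varrho^*\ge(1-\sigma_2)R/(51\sigma_2)$.*

*(ii) Fix $A,B,K,E,w$ and a real $\Delta$ with $\|\Delta\|\le w$. Let $s\ne0$ be a simple eigenvalue of $A_c+E\Delta$ whose real part is shared by no eigenvalue other than $s,\bar s$. Then $\liminf_{\sigma_2\to0}\sigma_2\varrho^*\ge|s|/\sqrt2$.*

*Proof.* See Appendix. ∎

As $\sigma_2\to0$, $R$ tends to $\max_{\|\Delta\|\le w}\rho(A_c+E\Delta)$. Thus (ii) gives the order $R/\sigma_2$ whenever a maximizing eigenvalue satisfies its hypothesis. In case (i), with $\sigma_1=\sigma_2=\sigma\le1/2$, we obtain in every dimension
$$c\,\frac R\sigma\le\varrho^*\le C\,\frac R\sigma\Big(1+\log\frac LR\Big).$$

### D. $\mathcal L_2$-Based Triggering

In the original coordinates, let $P\succ0$ solve the Riccati equation of [3],
$$PA+A^TP-PBB^TP+I+\gamma^{-2}PEE^TP=0.$$
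The term $I$ is missing from the display in [1], but the gain in the example there is computed with it. For $0<\beta<1$, take
$$K=B^TP,\quad M=(1-\beta^2)I+K^TK,\quad N=\tfrac12(1-\beta^2)I+K^TK,$$
and assume $|\omega|^2\le W|x_k|^2$. This is (1)–(2) with
$$w^2=\frac W{1-\beta^2},\qquad\sigma_1^2=\frac12,\qquad\frac1{1-\sigma_2}\le4\Big(1+\frac{\|K\|^2}{1-\beta^2}\Big).$$

**Corollary 1.** *For this TM, with $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A-BK$,*
$$\varrho^*\le C(1+\gamma w)\,\Theta_1^4\sum_i|\lambda_i|.$$

*Proof.* Along $\dot\xi=A_c\xi+Bv+E\omega$, the Riccati equation and completion of squares give
$$\tfrac d{dt}\xi^TP\xi\le-\tfrac12\xi^TM\xi+2|v|^2+\gamma^2|\omega|^2 .$$
So $A_c$ is Hurwitz. In the coordinates with $M=I$ we have $\|K\|\le1$. Both $(sI-A_c)^{-1}G_i$ are therefore bounded by $g=2+2\gamma w$ on $\operatorname{Re}s\ge0$.

Multiply by $\prod_i(s-\lambda_i)/(s+\bar\lambda_i)$ and apply the maximum principle in the left half-plane. With $\Sigma=\sum_i|\lambda_i|$, this bounds them on $|s|=2\Sigma$ by $g\prod_i(1+2|\lambda_i|/\Sigma)\le e^2g$. Cauchy's estimate and Lemma 3(ii) give $R\le6e^2g\Sigma$. Now apply Theorem 2. ∎

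### E. Timed Safety Automata Representation

Write (7) as $\#(I)\le b_0+\varrho_0|I|$. This is a token-bucket constraint [21]. Such constraints have been enforced by redesigning the TM [22]. Here the unmodified TM satisfies one.

Consider the TSA with:

- locations $0,\dots,\lfloor b_0\rfloor+1$, starting at $0$;
- one clock, bounded by $1/\varrho_0$ in every location;
- a tick edge $j\to\max(j-1,0)$, enabled when the clock equals $1/\varrho_0$, which resets the clock;
- a sampling edge $j\to j+1$ from every location except the last.

**Corollary 2.** *This TSA has $O(n\Theta^{12}/\sigma_1)$ locations and accepts every sampling sequence of (1)–(2). Its runs have long-run rate at most $\varrho_0=CR_*\Theta/\sigma_1$.*

*Proof.* Consider a sample at time $t$, and let $t'\le t$ be the last sample that left location $0$. At least $\varrho_0(t-t')-1$ ticks occurred in between, and each lowered the location. The new location is thus at most $b_0+1$. Conversely, in any run the samples outnumber the ticks by at most $b_0+1$. ∎

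## IV. Example

We show that the logarithm is necessary. For a large parameter $a$, take
$$A=\begin{bmatrix}0&a\\-1/a&0\end{bmatrix},\quad B=K^T=\begin{bmatrix}1\\0\end{bmatrix},\quad w=0,\quad M=I,\quad N=\sigma^2I,\quad\sigma\le\tfrac14 .$$
The matrices in Definition 1 have characteristic polynomials $s^2+(1-\delta_1)s+1+\delta_2/a$ with $|\delta_i|\le\sigma$. Hence $1\le R\le1.2$, while $L$ is of order $a$.

The vector $y=(\xi_1,a\xi_2)$ satisfies $\dot y_1=-y_1+y_2-\epsilon_1$ and $\dot y_2=-y_1$, with $|\epsilon_1|\le|y|/3$. Its angular velocity is at most $-1/6$, and $|\dot y|\le2|y|$. During each quarter turn from $y_1=0$ to $y_2=0$, the norm $|\xi|$ therefore grows by a factor of at least $e^{-6\pi}a$. By (3), this takes at least $c\sigma^{-1}\log a$ samples.

Together with Theorem 2, every nonzero trajectory has a rate of exact order $\sigma^{-1}\log a$. On the other hand, the state $(0,1)$ triggers within time $\arcsin(\sigma/a)$. A reservation based on the MIET is thus of order $a/\sigma$.

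## V. Conclusions and Future Work

For fixed relative thresholds below one, we have bounded the worst-case rate of a perturbed ETC loop by its bandwidth times a necessary logarithm. The dimension enters only through the burst size.

Several limitations remain. The absolute constants from our proof are large, so the result is a scaling law and not yet a numerical design rule. The powers $\Theta^{12}$ and $\Theta_1^3$ are not claimed to be optimal. Theorem 3 does not cover every $\mathcal L_2$-based loop. Finally, our TSA bounds the load but does not predict individual inter-sample times, as collision-free scheduling requires.

## Appendix

### Proof of Theorem 1

We take $c_0$ small, and the constants $C$ below do not depend on it. Write $z=x+iy$, and define
$$f_s(z)=e^{(z-s)A}\xi(s),\qquad F(z)=f_x(z).$$
Each $f_s$ is entire and zero-free, so $\log|f_s|$ is smooth and subharmonic. Since $\partial_sf_s(z)=e^{(z-s)A}d(s)$,
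$$|f_s(z)-f_{s'}(z)|\le\int_{[s,s']}\nu(u)e^{|z-u|}|\xi(u)|\,du.\tag{9}$$
By (6), $\int_J\nu\le c_0(1+|J|)$ for every interval $J$. Taking $z=s'$ in (9) and applying Gronwall's lemma gives
$$\max_{|u-t|\le l}|\xi(u)|\le2e^{2l}\max_{|u-t|\le l}|f_t(u)|\qquad(u\text{ real}).\tag{10}$$

**Step 1: a subharmonic model near the real axis.** We construct a smooth $U$ on $\{\operatorname{dist}(x,I)\le5,\ |y|\le5\}$ such that
$$\big|U-\log|F|\big|\le Cc_0,\qquad \Delta U\ge0\ \text{ wherever }|F(z)|\ge|\xi(x)|/2.\tag{11}$$

We have $\bar\partial F=\frac12e^{iyA}d(x)$. For a unit vector $v\in\mathbb C^n$, let
$$O_v=\{z\mid |y|<6,\ |v^*F(z)|>|\xi(x)|/8\}.$$
Put $V_v=\bar\partial(v^*F)/(v^*F)$ on $O_v$ and $V_v=0$ elsewhere, so that $|V_v|\le C\nu(x)$. Let $g_v$ be the convolution of $V_v$ with $e^{-z^2}/(\pi z)$. Then $\bar\partial g_v=V_v$. On $|y|\le6$, the $g_v$ are equicontinuous because $\nu$ is bounded, and (6) gives
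$$|g_v(z)|\le C\int\nu(s)e^{-(x-s)^2}\log\Big(2+\frac1{|x-s|}\Big)ds\le Cc_0 .$$
By Weyl's lemma, $e^{-g_v}v^*F$ is holomorphic on $O_v$.

The function $U_0=\sup_v(\log|v^*F|-\operatorname{Re}g_v)$ is continuous and within $Cc_0$ of $\log|F|$. Consider a point $z_1$ with $|F(z_1)|>|\xi(\operatorname{Re}z_1)|/3$. Near $z_1$, only the $v$ with $|v^*F(z_1)|>|F(z_1)|/2$ matter in the supremum, and their sets $O_v$ contain a common neighbourhood of $z_1$. Hence $U_0$ is subharmonic there. A sufficiently fine mollification of $U_0$ satisfies (11).

Let $\mathbb D=\{|z|\le h\}$ and $U^h(t)=\max_{t+\mathbb D}U$. At a.e. $t$, the Lipschitz function $U^h$ has a derivative $p_0(t)$, and $U_x=p_0(t)$ at every maximizer. Let $q_0(t)$ be the largest value of $|U_y|$ at a maximizer. Define the bounded measurable function
$$Z(t)=q_0(t)+i|p_0(t)|.$$
We claim that
$$|Z(t)|\ge1/(8h)\quad\text{for a.e. }t\in I\cap\mathcal F_h.\tag{12}$$

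Let $S=\max_{t+\mathbb D}|f_t|\ge2|\xi(t)|$. Schwarz's lemma gives $|f_t|\le3S/4$ on $t+\mathbb D/6$. By (9) and (10), $|F-f_t|\le Cc_0S$ on $t+\mathbb D$. Hence $U-U^h(t)\le-1/4$ on $t+\mathbb D/6$.

By (11), $\max\{U-U^h(t),-1/2\}$ is subharmonic in the whole disc. On the annulus between the two discs it is therefore at most $-\log(h/|z-t|)/(4\log6)$. So every maximizer lies on the outer circle, with radial derivative at least $1/(4h\log6)$. This proves (12).

It remains to prove a weak-type bound for $Z$.

**Step 2: an elliptic inequality for large gradients.** Let $\kappa\ge\kappa_0$, where $\kappa_0$ is a large absolute constant, and let $\delta=1/\kappa$. For $t$ near $I$, put $\mathcal R_{t,\eta}=\{|x-t|\le\delta\eta,\ |y|\le\eta\}$. Define
$$H_1(t,\eta)=\max U(z+v)\qquad(0\le\eta\le3),$$
$$H_2(t,\eta)=\max\big[\log|f_s(z+v)|+Q_s(x,t,\eta)\big]\qquad(\eta\ge1).$$
The maxima are over $z\in\mathcal R_{t,\eta}$, $v\in\mathbb D$ and $|s-t|\le\delta\eta/2$, and
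$$Q_s=\eta-2-e^{-\kappa\eta/4}\left(\frac{s-t}{\delta\eta}+\frac1\pi\sin\frac{\pi(x-t)}{\delta\eta}\right)^2 .$$
The first and second derivatives of $Q_s-\eta$ in $(x,t,\eta)$ are $O(e^{-\kappa\eta/5})$. The sine term ensures that
$$\partial_tQ_s=0\quad\text{when }x=t\pm\delta\eta.\tag{13}$$

By (9) and (11), $|H_2-H_1-(\eta-2)|\le1/2$ for $1\le\eta\le3$. Let $H$ be the maximum of those $H_i$ that are defined. It is continuous, equals $H_1$ for $\eta\le3/2$, and equals $H_2$ for $\eta\ge5/2$. Set
$$m(t,\eta)=\max_{0\le\eta'\le\eta}\{H(t,\eta')+\kappa(\eta-\eta')\}.\tag{14}$$
Call a point *active* if $m=H$ there. For every maximizer $\eta'$ in (14), the point $(t,\eta')$ is active.

At an active point with $H=H_2$, a maximizing $s$ satisfies $|s-t|<\delta\eta/2$. Indeed, for $|u-t|\le\delta\eta/2$, (10) or (11) gives
$$\log|\xi(u)|\le H(t,\eta/2)+C\eta\le H(t,\eta)-\kappa\eta/2+C\eta .$$
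By (9), changing $s$ lowers $\log|f_s(z+v)|$ by at most $e^{C\eta-\kappa\eta/2}$. At an endpoint, the bracket in $Q_s$ has modulus at least $1/6$, whereas it vanishes for some admissible $s$. Moving to that $s$ gains at least $e^{-\kappa\eta/4}/36$, which is more than the loss.

We may therefore freeze $v$ and $s$. At each active point we obtain $z_0=x_0+iy_0\in\mathcal R_{t,\eta}$ and a smooth function $\mathcal U=u(x,y)+Q(x,t,\eta)$, with $Q=0$ or $Q=Q_s$, such that $\Delta u(z_0)\ge0$ and
$$H(t',\eta')\ge\mathcal U(z,t',\eta')\quad\text{for }(t',\eta')\text{ near }(t,\eta),\ z\in\mathcal R_{t',\eta'}.\tag{15}$$
Equality holds at $(z_0,t,\eta)$. For $H_1$, the inequality $\Delta u(z_0)\ge0$ follows from (11), because the real point $\operatorname{Re}(z_0+v)$ also competes in the maximum.

Write $(p,r)=(m_t,m_\eta)$ and $\mathcal L_\pm=(\partial_\eta\mp\delta\partial_t)^2+\partial_t^2$. We establish four properties.

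*(a) On bounded sets, $m$ is Lipschitz and semiconvex. Its gradient lies in $\Gamma=\{r\ge\kappa,\ r\ge\delta|p|\}$.*

Keep fixed the ratio $\eta'/\eta$ in (14) and the relative position of $z_0$ in its rectangle. Then (15) gives touching functions with locally uniform $C^2$ bounds, up to $\eta=0$. Clearly $r\ge\kappa$. Translating $t$ and $z_0$ together gives $p=\mathcal U_x+Q_t$. Increasing $\eta$ and $\eta'$ together, while moving $z_0$ horizontally at speed $\delta$, gives $r\ge\delta|\mathcal U_x|+Q_\eta$. Finally, $Q_\eta\ge\delta|Q_t|$.

*(b) Almost everywhere on $\{r>\kappa,\ \pm p\ge0\}$, we have $\mathcal L_\pm m\ge-Ce^{-\kappa\eta/5}\mathbf 1_{\eta\ge1}$.*

A point with $r>\kappa$ is active. We insert a moving point $z(t',\eta')$ in (15) and compare Hessians. The contribution of $Q$ is within the stated error.

- Suppose $x_0=t+\delta\eta$, so that $p=\mathcal U_x\ge0$ by (13). If $y_0=\pm\eta$, use $z=t'+\delta\eta'\pm i\eta'$. Then $u$ contributes $\Delta u\ge0$ to $\mathcal L_+$. If $|y_0|<\eta$, then $u_{yy}\le0$, and $z=t'+\delta\eta'+iy_0$ contributes $u_{xx}\ge0$.
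- The case $x_0=t-\delta\eta$ is symmetric, with $p\le0$ and $\mathcal L_-$.
- Suppose $|x_0-t|<\delta\eta$. Then $\mathcal U_{xx}\le0$, so $u_{yy}\ge Q_{xx}$. The point $z=x_0+iy_0\eta'/\eta$ contributes $(y_0/\eta)^2u_{yy}$ to both operators.

On $\{p=0\}$, the two operators agree a.e. by Lemma 2. This proves (b).

*(c) We have $r=\kappa$ for large $\eta$, and $\int_0^\infty(r-\kappa)\,d\eta\le CD$.*

Indeed, (5) and (9)–(11) give $H(t,\eta)\le\log|\xi(t)|+D+C(1+\eta)$, whereas $H(t,0)\ge\log|\xi(t)|-C$.

*(d) For a.e. $t$, $(p,r)\to(p_0,\max\{\kappa,q_0+\delta|p_0|\})$ as $\eta\downarrow0$.*

Differentiating the maximum gives $\partial_\eta^+H(t,0)=q_0+\delta|p_0|$. The limit of $r$ follows from (14) and semiconvexity. Also, $p=U_x$ at maximizing points, and these accumulate at maximizers for $U^h(t)$.

**Step 3: a flux inequality.** Fix $\lambda\ge1$. Put
$$\vartheta=\arctan\delta,\qquad\mu=\frac\pi{\pi+2\vartheta},\qquad b=4\kappa^2.$$
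For $(p,r)\in\Gamma$, define
$$\zeta=r-\kappa+(i-\delta)|p|,\qquad Y=b\big(1+(\zeta/b)^{2\mu}\big)^{1/2},$$
$$\chi(\zeta)=\mathcal G(Y),\qquad\mathcal G(Y)=\lambda\log\frac{\lambda+Y}{\lambda+b}.$$
Here $0\le\arg\zeta\le\pi/2+\vartheta$, so $Y$ lies in the closed first quadrant. We have $\operatorname{Re}\zeta\ge-\kappa$, while the zero $be^{i(\pi/2+\vartheta)}$ of $Y$ has real part at most $-2\kappa$. It follows that $|\chi'|\le C\kappa$.

Let $\varphi=(1+i\delta)\chi$, and set
$$\Phi=\operatorname{Re}\varphi,\qquad\Psi=\operatorname{sgn}(p)(\operatorname{Im}\varphi-\delta\operatorname{Re}\varphi)=\operatorname{sgn}(p)(1+\delta^2)\operatorname{Im}\chi .$$
Since $Y'=\mu(\zeta/b)^{2\mu-1}(1+(\zeta/b)^{2\mu})^{-1/2}$,
$$-\vartheta\le(\mu-1)\arg\zeta\le\arg Y'\le(2\mu-1)\arg\zeta\le\pi/2-\vartheta .$$
Also $0\le\arg(\lambda+Y)\le\pi/2$. Hence $\operatorname{Re}\varphi'\ge0$.

On $p=0$, $\chi$ is real, so $\Psi$ is continuous. On $r=\kappa$ we have $|\zeta|<b$ and $0<Y\le b$. There $\chi$ is real and nonpositive along a segment of direction $i(1+i\delta)$. Consequently,
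$$\Phi\le0,\qquad\Psi=0,\qquad\operatorname{Re}\varphi'=0\qquad\text{on }r=\kappa.\tag{16}$$
Every point of $\Gamma$ is within $(1+\kappa)(r-\kappa)$ of this segment, so $|\Psi|\le C\kappa^2(r-\kappa)$.

For a smooth function $\tilde m$ with gradient in $\Gamma$, the Cauchy–Riemann equations give, a.e.,
$$\partial_\eta\Phi(\nabla\tilde m)+\partial_t\Psi(\nabla\tilde m)=\operatorname{Re}\varphi'\cdot\mathcal L_\pm\tilde m\qquad\text{on }\pm\tilde m_t\ge0.$$
Since $\Gamma$ is convex, this applies to mollifications of $m$. By Lemma 2, the right-hand sides are locally bounded below and converge a.e. By (16), their limit vanishes where $r=\kappa$, and (b) bounds it elsewhere. Fatou's lemma gives, in the sense of distributions,
$$\partial_\eta\Phi(\nabla m)+\partial_t\Psi(\nabla m)\ge-C\kappa e^{-\kappa\eta/5}\mathbf 1_{\eta\ge1}.$$

Integrate over rectangles that exhaust $I\times(0,\infty)$. By (c) and (16), the top flux is nonpositive and each side flux is at most $C\kappa^2D$ in modulus. By (d),
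$$\int_I\Phi_0\,dt\le C\kappa^2D+Ce^{-\kappa/6}|I|,\tag{17}$$
where $\Phi_0=\operatorname{Re}\varphi(Z-e_0)$ and $e_0=\min\{\kappa,q_0+\delta|p_0|\}$. Note that $Z$ does not depend on $\kappa$ or $\lambda$.

**Step 4: iteration over scales.** Put
$$X=|Z|,\qquad\ell=\lambda\log(1+X/\lambda),\qquad T_s=s\log(1+Z/s),$$
$$Y_0=(Z^2+b^2)^{1/2},\qquad S_b=Z+b-Y_0=\frac{2bZ}{Z+b+Y_0}.$$
Since $Z$ and $Y_0$ lie in the first quadrant,
$$\operatorname{Re}S_b\ge0,\qquad|S_b|\le2\min(X,b),\qquad\operatorname{Re}T_s\ge\tfrac s2\log(1+X^2/s^2).\tag{18}$$
We claim that, for large $\lambda$ and $\log^4\lambda\le\kappa\le\log^5\lambda$,
$$|\Phi_0-\operatorname{Re}T_\lambda+\operatorname{Re}S_b|\le C\ell/\log^2\lambda.\tag{19}$$

First, $\mathcal G(Y_0)-T_\lambda=\lambda\log(1-u)$ with
$$u=\frac{\lambda S_b+bZ}{(\lambda+b)(\lambda+Z)}.$$
Here $|u|\le C\min(X,b)/\lambda$ and $|\lambda u-S_b|\le Cb\min(X,\lambda)/\lambda$. Thus $\mathcal G(Y_0)=T_\lambda-S_b+O(b\ell/\lambda)$.

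Next we compare $Y$, evaluated at $\zeta=Z-e_0$, with $Y_0$. We use $e_0\le\min(\kappa,2X)$ and $1-\mu\le1/\kappa$.

- If $X\le2b$, then
$$|Y^2-Y_0^2|\le b^2|(\zeta/b)^{2\mu}-(\zeta/b)^2|+|\zeta^2-Z^2|\le C\kappa X.$$
Also $|Y+Y_0|\ge\max(|Y_0|,|Y-Y_0|)$. Use the first entry for $X\le b/2$ and the second otherwise. This gives $|Y-Y_0|\le CX/\sqrt\kappa$. Since $|\mathcal G'|\le1$, the same bound holds for $|\mathcal G(Y)-\mathcal G(Y_0)|$.
- If $X\ge2b$, use that $v+\frac12\log(1+e^{-2v})$ is Lipschitz on $\operatorname{Re}v\ge1/2$. Then
$$|\log(Y/Y_0)|\le C|\mu\log(\zeta/b)-\log(Z/b)|\le C\kappa^{-1}\log X.$$
Since $|Y\mathcal G'(Y)|\le\min(|Y|,\lambda)$, we get $|\mathcal G(Y)-\mathcal G(Y_0)|\le C\kappa^{-1}\ell\log\lambda$.

Hence $\chi=T_\lambda-S_b+O(\ell/\log^2\lambda)$. In particular $|\chi|\le C\ell$, so the factor $1+i\delta$ costs only $C\ell/\kappa$. This proves (19).

We also need the identity
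$$\int_0^\infty S_b\,\frac{sb}{(s^2+b^2)^{3/2}}\,db=T_s.\tag{20}$$
Its weight is a probability density. To verify it, scale to $s=1$, take $Z>0$, and differentiate in $Z$, using
$$\int_0^\infty\frac{b\,db}{(1+b^2)^{3/2}(Z^2+b^2)^{1/2}}=\frac1{1+Z}.$$
Analytic continuation gives the general case.

Let $\langle\cdot\rangle$ be the average over $I$. Put $\mathcal A(s)=\langle\operatorname{Re}T_s\rangle$ and $\mathcal A^*(\lambda)=\sup_{1\le s\le\lambda}\mathcal A(s)<\infty$. By (18),
$$\ell\le2+C\sum_{0\le j\le\log_2\lambda}\operatorname{Re}T_{\lambda/2^j},$$
so $\langle\ell\rangle\le C(1+\mathcal A^*(\lambda))\log\lambda$.

Combine (17) and (19). Integrate over $4\log^8\lambda\le b\le4\log^{10}\lambda$ against the density in (20), with $s=4\log^9\lambda$. This range has mass at least $1-2/\log\lambda$, and $\operatorname{Re}S_b\ge0$. We obtain
$$\mathcal A(\lambda)\le\mathcal A(4\log^9\lambda)+\frac{C(1+\mathcal A^*(\lambda))}{\log\lambda}+\frac{CD\log^{10}\lambda}{|I|}.$$

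Iterate until the argument falls below a large absolute constant $\lambda_0$. Each step at least halves its logarithm, so the coefficients $C/\log\lambda$ sum to at most $2C/\log\lambda_0\le1/2$. Taking the supremum and absorbing gives
$$\mathcal A^*(\lambda)\le2\mathcal A^*(\lambda_0)+1+CD\log^{10}(e\lambda)/|I|.$$

For the initial term, use (17) with $\lambda=1$ and $\kappa=\kappa_0$. Then $\Phi_0\ge c\log(1+X)-C$, so $\mathcal A^*(\lambda_0)\le C(1+D/|I|)$. Altogether,
$$\int_I\operatorname{Re}T_\lambda\,dt\le C\big(|I|+D\log^{10}(e\lambda)\big)\qquad(\lambda\ge1).$$
Take $\lambda=1/h$. By (12) and (18), the integrand is nonnegative and is at least $c/h$ a.e. on $I\cap\mathcal F_h$. This proves the theorem. ∎

### Proof of Theorem 2

**Counting samples.** Suppose that a curve $\hat\xi$ equals $x_k$ at each $t_k$, possibly padded by a zero coordinate. Suppose also that, in the time unit $1/R_1$ with $R_1\ge3R$, it satisfies (5)–(6) for the matrix $\hat A=A_c/R_1$, padded likewise. Lemma 1 allows $D=n\Theta$. For negative times, we extend all curves by the unforced flow.

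In this time unit, $|\hat A\hat\xi(t)|\ge\lambda|\hat\xi(t)|$ implies $t\in\mathcal F_{2/\lambda}$, by Cauchy's estimate. Integrate Theorem 1 over $2\le\lambda\le L/R_1$, and bound the forcing by (6). In the original time unit, this gives
$$\int_I\frac{|\dot{\hat\xi}|}{|\hat\xi|}\,dt\le C(R_1\Theta|I|+n\Theta^{12}).$$
The integrand dominates the derivative of $\log(|x_k|+|\hat\xi-x_k|)$. By (3), each complete inter-sample interval contributes at least $\log(1+\sigma_1)$. Thus (7) holds with $R_1$ in place of $R_*$. We use two choices of $\hat\xi$.

**First choice.** Take $\hat\xi=\xi$ and $R_1=24R/(c_0(1-\sigma_2))$. By (3) and (4), the hypotheses hold with $\nu=c_0/4$.

This choice also gives (8). Work in the rescaled time, and let $h=C_1\tau/\sigma_1$ with $C_1$ large. If $h>1$, the bound is trivial. Otherwise, suppose that $t\notin\mathcal F_h$ lies in an inter-sample interval of length at most $\tau$. Schwarz's lemma, (9) and (10) give
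$$|\xi(u)-\xi(t)|\le C(\tau/h)|\xi(t)|\le\sigma_1|\xi(t)|/4$$
throughout that interval. This contradicts the last inequality in (3). So all such intervals lie in $\mathcal F_h$, and Theorem 1 gives (8).

**Second choice.** Here we move the forcing to times at which the curve is not small. Let $c_1$ be a small absolute constant, and put
$$\alpha=c_1/\Theta_1,\qquad\tau_*=\alpha^2/R,\qquad R_1=\frac{\Theta_1}{c_1\tau_*}=\frac{R\Theta_1^3}{c_1^3}.$$
Divide every inter-sample interval longer than $\tau_*$ into pieces with lengths in $[\tau_*/2,\tau_*]$. Every other interval is a single piece. For a piece $[s,s']$, let $l=\min\{(s'-s)/3,\,c_1/L\}$. Call its first and last subintervals of length $l$ its *head* and *tail*. On the piece, set
$$\tilde\xi(t)=e^{A_c(t-s)}\Big(\xi(s)+\min\Big\{1,\frac{t-s}l\Big\}\int_s^{s'}e^{A_c(s-u)}d(u)\,du\Big).$$
Then $\tilde\xi=\xi$ at both ends. Its forcing $\tilde d$ is supported on the head, where (4) gives
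$$|e^{\zeta A_c}\tilde d|\le CR\,\frac{s'-s}l\,e^{3R|\zeta|}|x_k|.$$

Define a scalar $\psi$, equal to zero on undivided intervals. On a divided interval, it does the following:

1. It rises linearly from $0$ to $\alpha|x_k|$ on the first head.
2. It stays constant until the end of the last head, or forever if the interval is infinite.
3. It decays exponentially to $\alpha(1-\sigma_2)|x_k|$ at the start of the last tail.
4. It falls linearly to $0$ on that tail.

Let $\hat\xi=(\tilde\xi,\psi)$. On the first head of every interval, $|\tilde\xi|\ge|x_k|/2$. On the other heads, $\psi=\alpha|x_k|$. On the last tail, $|\tilde\xi|\ge(1-\sigma_2)|x_k|/2$. Elsewhere, either $\psi>0$ or $\tilde\xi$ is a nonzero unforced motion. Thus $\hat\xi$ never vanishes.

These bounds show that the relative forcing is at most $C\alpha(s'-s)/(l\tau_*)$ on heads and tails, and at most $6\Theta_1/\tau_*$ elsewhere. After rescaling time by $R_1$, it is at most $Cc_1$, except on heads and tails with $l=c_1/L$.

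Each of those has rescaled length at least $R/L$ and carries mass at most $C\alpha(s'-s)/\tau_*$. Its contribution to (6) is at most $C\Theta$ times that mass. A window in (6) meets pieces of total original length at most $4\tau_*$. The integral in (6) is therefore at most $Cc_1+C\alpha\Theta\le Cc_1\le c_0$. This completes the proof of (7). ∎

### Proof of Theorem 3

(i) Choose $\Delta$ with $\|\Delta\|\le w/4$ that maximizes $R_0=\rho(A_c+E\Delta)$. Lemma 3(i) and the matching condition give $\|A_c^jG_i\|\le4(3R_0)^{j+1}$. Hence $R\le36R_0$ by Lemma 3(ii).

The disturbance $\omega=\Lambda\epsilon+\Delta\xi$ is admissible and yields $\dot\xi=(A_c+E\Delta)\xi$. Take a nonzero real modal solution for an eigenvalue $s$ with $|s|=R_0$. Its logarithmic norm has mean rate $\operatorname{Re}s$, and it rotates at mean speed $|\operatorname{Im}s|$.

By (3), within one inter-sample interval the logarithmic norm and the angle each stay within $\sigma_2/(1-\sigma_2)$ of their sampled values. Therefore
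$$\varrho^*\ge\frac{(1-\sigma_2)R_0}{\sqrt2\,\sigma_2}\ge\frac{(1-\sigma_2)R}{51\,\sigma_2}.$$

(ii) In this part, implied constants may depend on the plant. Take $\omega=\Delta x_k$ and $A_\Delta=A_c+E\Delta$. Then $\dot\xi=A_\Delta\xi+O(\sigma_2)|\xi|$.

Split $\xi=\xi_-+\xi_0+\xi_+$ according to eigenvalues with real part below, equal to, or above $\operatorname{Re}s$. Use adapted Euclidean norms on the three subspaces, and fix a small $\theta>0$. For small $\sigma_2$, a trajectory can leave the cone $|\xi_\pm|\le\theta|\xi_0|$ only through the face $|\xi_+|=\theta|\xi_0|$, and it crosses that face transversally.

Near this cone, $|A_\Delta x|/|x|$ is bounded below. The TM therefore fires transversally after time $O(\sigma_2)$, and trajectories depend continuously on their initial states. Fix the initial $\xi_0\ne0$ and $\xi_-=0$, and vary $\xi_+$ over its ball. If all these trajectories left the cone, the direction of $\xi_+$ at exit would retract the ball onto its boundary. So one trajectory stays forever; this is Ważewski's argument. If the $+$ subspace is trivial, there is no exit face and the conclusion is immediate.

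Project this trajectory orthogonally onto the real eigenspace of $s$. The projection differs from $\xi_0$ by $O(\theta)|\xi_0|$. Its mean growth and rotation rates are thus $\operatorname{Re}s+O(\sigma_2)$ and $|\operatorname{Im}s|+O(\sigma_2)$. Its relative change within an inter-sample interval is at most $(1+O(\theta))\sigma_2$. Count samples as in (i), let $\sigma_2\to0$, and then let $\theta\to0$. ∎
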